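# The Lagrangian-penalization algorithm for monotone variational inequalities with arbitrary continuous convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrangian-penalization algorithm of Frankel and Peypouquet for the inclusion

$$(\mathcal{VI})\qquad 0\in\mathcal Mx+A^*N_{\mathcal C}(Ax).$$

Here $\mathcal M$ is maximal monotone, $A:X\to Y$ is a bounded linear map between Hilbert spaces, and $\mathcal C$ is the common zero set of finitely many nonnegative convex penalties. Their convergence theorem needs a finite-dimensional $Y$, Lipschitz penalties, step sizes that are small in terms of the Lipschitz constant, and a multiplier for the penalties.

We first remove the first three requirements. If the multiplier exists and the errors are summable, the iterates converge weakly for all continuous convex penalties, under a step-size condition involving only $\|A\|$.

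We then drop the multiplier. Suppose that the errors, weighted by the penalty parameters, tend to zero. Suppose also that the problem is either finite-dimensional with a nonempty bounded Kuhn–Tucker set, or coercive and subject to a Robinson-type qualification condition. Then the primal iterates are bounded and all their weak cluster points solve $(\mathcal{VI})$, without averaging. Two examples show that solvability alone is not enough for this, and that the whole sequence need not converge.

## Introduction

Throughout the paper $A:X\to Y$ is a bounded linear operator between real Hilbert spaces, $\mathcal M:X\rightrightarrows X$ is maximal monotone, and $\mathcal C\subset Y$ is nonempty, closed and convex. We look for a point of the solution set $S$ of

$$(\mathcal{VI})\qquad 0\in\mathcal Mx+A^*N_{\mathcal C}(Ax).$$

The constraint is accessed through a penalty $P=(p_1,\dots,p_M)$ with nonnegative convex components and zero set $\mathcal C$. Two situations will guide us.

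**1. Convex inequality constraints.** Let $\mathcal C=\{y:c_m(y)\le0,\ m=1,\dots,M\}$, with $c_m$ convex and continuous. The natural penalties are $[c_m]_+$ and $[c_m]_+^2$. The first fails to be Lipschitz already for a quadratic constraint. The second admits no Lagrange multiplier unless $\mathcal M$ has a feasible zero. □

**2. Nonsymmetric transmission problems.** Consider a convection-diffusion equation on two subdomains, with a sign condition on the jump across the interface. Then $\mathcal M$ is in general not a subdifferential, and $Y$ is an infinite-dimensional space of traces. □

Frankel and Peypouquet [13] proposed a splitting method for $(\mathcal{VI})$ in which the vector $\nu^k$ of penalty parameters is updated as a multiplier for the equation $P(y)=0$. Their main result [13, Theorem 1] gives weak convergence, for summable errors, under four assumptions:

- $Y$ is finite-dimensional (they remove this only for $\mathcal M=\partial f$);
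- $P$ is $l$-Lipschitz;
- the step sizes lie in a compact subset of $\big(0,\min\{1/(\sqrt2\|A\|),\,1/\sqrt{2+l^2}\}\big)$;
- some solution has a multiplier for the equation $P(y)=0$.

We prove two theorems about the same algorithm, both for general maximal monotone operators.

Theorem 1 keeps only the last assumption and the summability of the errors. The space $Y$ is arbitrary, $P$ is merely continuous, and the step-size condition $(\Lambda)$ below does not involve $P$. For a constant step it allows every $\lambda$ with $\lambda^2(1+\|A\|^2)<4/3$, a bound that cannot be raised even when $P=0$.

Theorem 7 removes the multiplier as well. It assumes that the errors, weighted by the penalty parameters, vanish. It also assumes either finite dimension and a nonempty bounded Kuhn–Tucker set, or coercivity and a qualification condition. The primal iterates are then bounded and asymptotically regular, their weak cluster points solve $(\mathcal{VI})$, and $|\nu^k|=o(\sqrt k)$. No smoothness or error bound is required of $P$.

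These results should be compared with two lines of work.

**1. Penalization.** For general monotone operators, the penalty methods of [2, 3, 4] converge in the ergodic sense under the Attouch–Czarnecki summability condition or a variant of it. For $P=\frac12d(\cdot,\mathcal C)^2$ and step sizes $\lambda_k$, that condition reads $\sum\lambda_k/\nu^k<\infty$. It fails for the parameters in Theorem 7. Averaging can be avoided by adding a vanishing Tikhonov term [18], which changes the method. Nondecreasing penalty parameters driven by the constraint violation also appear in the modified subgradient method. Burachik, Iusem and Melo [9] proved its primal convergence without dual solutions, for minimization problems and with a global minimization of a sharp Lagrangian at every step. □

**2. Lagrangian methods.** The underlying prediction-correction scheme is due to Chen and Teboulle [12]. Its step-size range was enlarged in [19, 6]. Ma [16], using He, Ma and Yuan [14], reached the optimal constant $4/3$ for constant steps in linearly constrained convex minimization. Those works have no nonlinear coupling $\langle\nu,P(y)\rangle$, and Theorem 1 shows that this coupling costs nothing in step size. Primal convergence of multiplier methods without dual solutions is known for convex minimization [1, 15]. The arguments use objective values, which are not available for $(\mathcal{VI})$. □

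The main observation is that the nonlinear coupling need not be estimated at all. Since $\nu^k$ is nondecreasing, the algorithm penalizes at least as strongly as any fixed parameter would, up to a summable error (Lemma 3). We combine this with two known ideas. The first is the maximality of "monotone plus skew" operators, as used in [8], which is what removes the restriction on $\dim Y$. The second is to pass from averages to last iterates through a monotone residual, as in [7] for the proximal point algorithm and in [11] for the extragradient method.

Section 1 describes the algorithm. Sections 2 and 3 contain the two theorems. Section 4 shows the limits of the second one, and Section 5 returns to the transmission problem.

## 1. Preliminaries

All inner products and Hilbert norms are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $|\cdot|_1$ is the $\ell^1$-norm of $\mathbf R^M$. Our standing assumption is that each $p_m:Y\to[0,\infty)$ is convex and continuous, and that $\mathcal C=\{y:P(y)=0\}\neq\emptyset$. We put $p=p_1+\dots+p_M$.

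Let $\mathcal H=X\times Y\times Y$. For $\xi=(x,y,\mu)\in\mathcal H$ define

$$K\xi=Ax-y,\qquad L\xi=(A^*\mu,\,-\mu,\,y-Ax).$$

The operator $L$ is skew, $K^*\mu=L(0,0,\mu)$, and $\|K\|^2\le\kappa:=1+\|A\|^2$. For $\nu\in\mathbf R^M_+$ set

$$T\xi=L\xi+\mathcal Mx\times N_{\mathcal C}(y)\times\{0\},\qquad T_\nu\xi=L\xi+\mathcal Mx\times\partial\langle\nu,P\rangle(y)\times\{0\}.$$

Each is the sum of a maximal monotone operator and a bounded skew one, so each is maximal monotone [5, 8]. Consider the sets

$$\mathbf Z=T^{-1}0,\qquad \mathbf S_{\mathcal M}=\{(\xi,\nu)\in\mathcal H\times\mathbf R^M_+:\ 0\in T_\nu\xi,\ P(y)=0\}.$$

The *Kuhn–Tucker set* $\mathbf Z$ does not depend on $P$, and its projection onto $X$ is $S$. The set $\mathbf S_{\mathcal M}$ is the one used in [13].

For $y\in\mathcal C$ we have $\partial\langle\nu,P\rangle(y)\subset N_{\mathcal C}(y)$, so $(\xi,\nu)\in\mathbf S_{\mathcal M}$ implies $\xi\in\mathbf Z$. However, $\mathbf S_{\mathcal M}$ may be empty when $\mathbf Z$ is not. If $P$ is differentiable, its derivative vanishes on $\mathcal C$, and every point of $\mathbf S_{\mathcal M}$ has $\mu=0$ and $0\in\mathcal Mx$.

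Write $a\in\mathcal M_\varepsilon x$ if $\langle a-a',x-x'\rangle\ge-\varepsilon$ whenever $a'\in\mathcal Mx'$. Starting from $\xi^0\in\mathcal H$ and $\nu^0\in\mathbf R^M_+$, the algorithm of [13] generates $\xi^k=(x^k,y^k,\mu^k)$ and $\nu^k$ by

$$(\mathbf{A1})\qquad \tilde\mu^k=\mu^{k-1}+\lambda_k(Ax^{k-1}-y^{k-1}),\qquad \tilde\nu^k=\nu^{k-1}+\lambda_kP(y^{k-1}),$$

$$(\mathbf{A2})\qquad \begin{cases} a^k:=\dfrac{x^{k-1}-x^k}{\lambda_k}-A^*\tilde\mu^k\in\mathcal M_{\varepsilon_k}x^k,\\[2mm] g^k:=\dfrac{y^{k-1}-y^k}{\lambda_k}+\tilde\mu^k\in\displaystyle\sum_{m=1}^M\tilde\nu^k_m\,\partial_{\varepsilon_k}p_m(y^k),\end{cases}$$

$$(\mathbf{A3})\qquad \mu^k=\mu^{k-1}+\lambda_k(Ax^k-y^k),\qquad \nu^k=\nu^{k-1}+\lambda_kP(y^k).$$

Here $\varepsilon_k\ge0$, and $(\mathbf{A2})$ is solvable by Minty's theorem. In the whole paper we assume that there are $\alpha,\beta$ such that

$$(\Lambda)\qquad 0<\alpha\le\lambda_k\le\beta\quad\text{for all }k,\qquad q:=\kappa(\alpha^2-\alpha\beta+\beta^2)<1.$$

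This covers all step sequences that are bounded away from zero and satisfy $\kappa\sup_k\lambda_k^2<1$, and hence those of [13]. Taking $\beta=\lambda$ and $\alpha=\lambda/2$, it also covers every constant step with $\kappa\lambda^2<4/3$.

Two conventions are needed in reading [13]. The step bound is printed there with a maximum, but the proof uses the minimum. The vectors $\nu$ must also be nonnegative, so that $\langle\nu,P\rangle$ is convex.

We shall use the notation

$$\tilde\xi^k=(x^k,y^k,\tilde\mu^k),\qquad d^k=\frac{\xi^{k-1}-\xi^k}{\lambda_k},\qquad \delta_k=\varepsilon_k(1+|\tilde\nu^k|_1).$$

The algorithm gives

$$d^k=L\tilde\xi^k+(a^k,g^k,0),\qquad \tilde\xi^k-\xi^k=(0,0,\lambda_k^2Kd^k).\tag{1}$$

In particular, the third component of $d^k$ is $y^k-Ax^k$. By $(\mathbf{A2})$,

$$\langle g^k,y^k-y\rangle\ge\langle\tilde\nu^k,P(y^k)-P(y)\rangle-\varepsilon_k|\tilde\nu^k|_1\qquad\text{for all }y\in Y.\tag{2}$$

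Let $\xi=(x,y,\mu)$ and $v=L\xi+(a,g,0)$, with $a\in X$ and $g\in Y$. Since $L$ is skew,

$$\langle d^k-v,\tilde\xi^k-\xi\rangle=\langle a^k-a,x^k-x\rangle+\langle g^k-g,y^k-y\rangle.\tag{3}$$

If $a\in\mathcal Mx$, it follows that

$$\langle d^k-v,\tilde\xi^k-\xi\rangle\ge\langle\tilde\nu^k,P(y^k)-P(y)\rangle-\langle g,y^k-y\rangle-\delta_k.\tag{4}$$

Finally, let $\hat x^k=(I+\mathcal M)^{-1}(x^k+a^k)$ and $\hat a^k=x^k+a^k-\hat x^k$. Testing the inclusion $a^k\in\mathcal M_{\varepsilon_k}x^k$ with this pair gives the Brøndsted–Rockafellar property (see [10]):

$$\hat a^k\in\mathcal M\hat x^k,\qquad |\hat x^k-x^k|=|\hat a^k-a^k|\le\sqrt{\varepsilon_k}.\tag{5}$$

Below, $B$ denotes a constant independent of $k$, whose value may change between occurrences.

## 2. Convergence toward $\mathbf S_{\mathcal M}$ for arbitrary penalties

Our first result strengthens both Theorem 1 and Theorem 7 of [13].

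**Theorem 1.** *Let $X,Y$ be real Hilbert spaces and let the penalties $p_m$ be nonnegative, convex and continuous. Assume $(\Lambda)$, $(\varepsilon_k)\in\ell^1$ and $\mathbf S_{\mathcal M}\ne\emptyset$. Then every sequence $(\xi^k,\nu^k)$ satisfying $(\mathbf{A1})$–$(\mathbf{A3})$ has a weak limit in $\mathbf S_{\mathcal M}$. Moreover,*

$$\sum_k|\xi^k-\xi^{k-1}|^2<\infty,\qquad\sum_k p(y^k)<\infty.$$

The first estimate involves neither $P$ nor $\nu^k$. Set

$$G=I-\alpha\beta K^*K,\qquad E_k(\xi)=|\xi^k-\xi|^2-\alpha\beta|K\xi^k|^2,\qquad\theta_k=\lambda_k-\frac{\alpha\beta}{\lambda_k}.$$

We have $|\theta_k|\le\beta-\alpha$, and therefore

$$\kappa(\alpha\beta+\theta_k^2)\le q<1.\tag{6}$$

Hence $0\prec(1-\alpha\beta\kappa)I\preceq G\preceq I$, and $\langle G\cdot,\cdot\rangle$ is an equivalent inner product on $\mathcal H$. If $K\xi=0$, then $E_k(\xi)$ is the squared distance from $\xi^k$ to $\xi$ for this inner product.

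**Lemma 2.** *Let $c=(1-q)\alpha^2/3$. For all $\xi\in\mathcal H$ and $k\ge1$,*

$$E_k(\xi)-E_{k-1}(\xi)+c|d^k|^2+2\lambda_k\langle d^k,\tilde\xi^k-\xi\rangle\le0.\tag{7}$$

**Proof.** Drop the index from $\lambda_k,\theta_k,d^k$. Let $r=K\xi^k$ and $h=K\xi^{k-1}-K\xi^k=\lambda Kd$. Write $d=(d',-r)$ with $d'\in X\times Y$. Then $|h|^2\le\kappa\lambda^2|d'|^2$.

By (1) we have $\langle d,\tilde\xi^k-\xi^k\rangle=-\lambda\langle r,h\rangle$, so

$$|\xi^k-\xi|^2-|\xi^{k-1}-\xi|^2=-2\lambda\langle d,\tilde\xi^k-\xi\rangle-2\lambda^2\langle r,h\rangle-\lambda^2|d|^2.$$

Also $|K\xi^{k-1}|^2-|K\xi^k|^2=2\langle r,h\rangle+|h|^2$. Using $\lambda\theta=\lambda^2-\alpha\beta$ and then (6), we get

$$\begin{aligned}E_k(\xi)-E_{k-1}(\xi)+2\lambda\langle d,\tilde\xi^k-\xi\rangle&=-\lambda^2|d'|^2-|\lambda r+\theta h|^2+(\alpha\beta+\theta^2)|h|^2\\&\le-(1-q)\big(\lambda^2|d'|^2+|\lambda r+\theta h|^2\big).\end{aligned}$$

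Since $\theta^2|h|^2\le\lambda^2|d'|^2$, we have $\lambda^2|d|^2\le3\lambda^2|d'|^2+2|\lambda r+\theta h|^2$. This gives (7). ■

The next lemma replaces the Lipschitz assumption. It holds whether or not the problem has a solution.

**Lemma 3.** *For every $t>0$ there is a nonnegative summable sequence $(\eta_k(t))$ such that*

$$\langle\tilde\nu^k,P(y^k)\rangle\ge t\,p(y^k)-\eta_k(t)\qquad\text{for all }k\ge1.$$

**Proof.** The inequality holds with $\eta_k(t)=\sum_m[t-\tilde\nu^k_m]_+\,p_m(y^k)$. To prove summability, fix $m$. The sequence $(\nu_m^k)$ is nondecreasing, and $\tilde\nu_m^k\ge\nu_m^{k-1}\ge0$.

If $\nu_m^k>t$ for some $k$, the $m$-th summand vanishes from index $k+1$ on. Otherwise $(\mathbf{A3})$ gives $\alpha\sum_{k\ge1}p_m(y^k)\le t$, and the $m$-th summands add up to at most $t^2/\alpha$. ■

**Lemma 4.** *Suppose that $(\xi^k,\nu^k)$ is bounded, $\varepsilon_k\to0$ and $d^k\to0$. Then $\sum_kp(y^k)<\infty$ and $\nu^k$ has a limit $\nu^\infty$. Moreover, $(\bar\xi,\nu^\infty)\in\mathbf S_{\mathcal M}$ for every weak cluster point $\bar\xi$ of $(\xi^k)$.*

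**Proof.** The first two claims follow from $(\mathbf{A3})$ and the monotonicity of $(\nu^k)$. They imply $P(y^k)\to0$, $\tilde\nu^k\to\nu^\infty$ and $\delta_k\to0$. By weak lower semicontinuity, $P(\bar y)=0$.

Let $v=L\xi+(a,g,0)\in T_{\nu^\infty}\xi$. Then $\langle g,y^k-y\rangle\le\langle\nu^\infty,P(y^k)-P(y)\rangle$, and (4) yields

$$\langle d^k-v,\tilde\xi^k-\xi\rangle\ge\langle\tilde\nu^k-\nu^\infty,P(y^k)-P(y)\rangle-\delta_k.$$

The right-hand side tends to $0$. Both $d^k$ and $\tilde\xi^k-\xi^k$ tend to $0$ in norm, so $\langle-v,\bar\xi-\xi\rangle\ge0$. Maximality gives $0\in T_{\nu^\infty}\bar\xi$. ■

**Lemma 5** (Opial [17])**.** *Let $\Xi$ be a nonempty subset of a Hilbert space. Suppose that the distance from a sequence to each point of $\Xi$ has a finite limit, and that all weak cluster points of the sequence lie in $\Xi$. Then the sequence converges weakly to a point of $\Xi$.*

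**Proof of Theorem 1.** Take any $(\xi^*,\nu^*)\in\mathbf S_{\mathcal M}$ and let $t=1+\max_m\nu_m^*$. We apply (4) with $\xi=\xi^*$, $a=-A^*\mu^*$, $g=\mu^*$ and $v=0$. Since $\langle\mu^*,y^k-y^*\rangle\le\langle\nu^*,P(y^k)\rangle$, Lemma 3 gives

$$\langle d^k,\tilde\xi^k-\xi^*\rangle\ge p(y^k)-\eta_k(t)-\delta_k.$$

Let $V_k=1+E_k(\xi^*)+2|\nu^k|_1$. Because $|\nu^k|_1-|\nu^{k-1}|_1=\lambda_kp(y^k)$, inequality (7) implies

$$V_k-V_{k-1}+c|d^k|^2\le2\beta\big(\eta_k(t)+\delta_k\big).\tag{8}$$

For $k\ge2$ we have $\alpha p(y^{k-1})\le|\nu^{k-1}|_1$. Hence $|\tilde\nu^k|_1\le(2\beta/\alpha)|\nu^{k-1}|_1$ and $\delta_k\le(\beta/\alpha)\varepsilon_kV_{k-1}$. Consequently

$$V_k\le\Big(1+\frac{2\beta^2}{\alpha}\varepsilon_k\Big)V_{k-1}+2\beta\eta_k(t),$$

so $(V_k)$ is bounded. The right-hand side of (8) is therefore summable. It follows that $(V_k)$ converges and $\sum_k|d^k|^2<\infty$.

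In particular $(\xi^k,\nu^k)$ is bounded, and Lemma 4 applies. Since $\nu^k$ converges, so does $E_k(\xi^*)$, and this holds for every $(\xi^*,\nu^*)\in\mathbf S_{\mathcal M}$. We conclude by Lemma 5, applied in $(\mathcal H,\langle G\cdot,\cdot\rangle)$ to $\Xi=\{\xi:(\xi,\nu^\infty)\in\mathbf S_{\mathcal M}\}$. This set is nonempty by Lemma 4. ■

**Remark 6.** For constant steps the bound $4/3$ cannot be improved, for the reason given in [14, 16]. Take $X=Y=\mathbf R$, $\mathcal M=0$, $P=0$, $\varepsilon_k=0$, and put $s=\kappa\lambda^2$. The pair $(K\xi^k,\mu^k)$ follows a linear recursion with characteristic polynomial $z^2-2(1-s)z+1-s$. Its value at $z=-1$ is $4-3s$, so it has a root in $(-\infty,-1]$ when $s\ge4/3$.

## 3. Further results without a multiplier for the penalty

We now allow $\mathbf S_{\mathcal M}$ to be empty. Consider the qualification condition

$$(\mathrm Q)\qquad\bigcup_{s>0}s\,\big(\mathcal C-A(\operatorname{dom}\mathcal M)\big)=Y.$$

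It holds under Robinson's condition $0\in\operatorname{int}(\mathcal C-A(\operatorname{dom}\mathcal M))$. We work under either of the following hypotheses.

**(H1)** The spaces $X,Y$ are finite-dimensional, and $\mathbf Z$ is nonempty and bounded.

**(H2)** Condition (Q) holds, and there are $x_0\in A^{-1}(\mathcal C)$ and $\sigma,t>0$ such that

$$\sigma|x|\le\langle a,x-x_0\rangle+t\big(1+p(y)+|Ax-y|\big)\qquad\text{whenever }a\in\mathcal Mx,\ y\in Y.\tag{9}$$

Hypothesis (H1) does not involve $P$. Under (Q), inequality (9) holds for every $P$ if $\mathcal M$ is strongly monotone or has bounded domain. Indeed, (Q) provides $x_0\in A^{-1}(\mathcal C)$ and $a_0\in\mathcal Mx_0$, and it suffices to compare $(x,a)$ with $(x_0,a_0)$.

**Theorem 7.** *Let the penalties $p_m$ be nonnegative, convex and continuous. Assume $(\Lambda)$ and either (H1) or (H2). Let $(\xi^k,\nu^k)$ satisfy $(\mathbf{A1})$–$(\mathbf{A3})$ with $\delta_k=\varepsilon_k(1+|\tilde\nu^k|_1)\to0$. Then $(\xi^k)$ is bounded, and the following hold.*

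(i) *The sequences $\xi^k-\xi^{k-1}$, $Ax^k-y^k$ and $P(y^k)$ tend to $0$ in norm, and $|\nu^k|=o(\sqrt k)$.*

(ii) *Every weak cluster point of $(\xi^k)$ lies in $\mathbf Z$. In particular, $\operatorname{dist}(\xi^k,\mathbf Z)\to0$ in finite dimension, and $x^k\rightharpoonup x^*$ if $S=\{x^*\}$.*

(iii) *If $\mathcal M$ is strongly monotone, then $x^k$ converges in norm to the solution of $(\mathcal{VI})$.*

The errors need not be summable here. The condition on them can be enforced, because $\tilde\nu^k$ is known before step $(\mathbf{A2})$ is performed.

Without a multiplier, the argument of Section 2 no longer makes $|d^k|^2$ summable. We use a second estimate instead, for the residual

$$\rho^k=L\xi^k+(a^k,g^k,0)=d^k-\lambda_k^2K^*Kd^k,\qquad R_k=\langle G^{-1}\rho^k,\rho^k\rangle.$$

The two expressions for $\rho^k$ agree by (1).

**Lemma 8.** *For $k\ge2$ we have $|\rho^k|^2\le R_k\le B|d^k|^2$ and $|d^k|\le B(|\rho^k|+|\rho^{k-1}|)$. Moreover,*

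$$R_k-R_{k-1}\le-\frac2{\lambda_k}\Big[\langle a^k-a^{k-1},x^k-x^{k-1}\rangle+\langle g^k-g^{k-1},y^k-y^{k-1}\rangle\Big].\tag{10}$$

**Proof.** Keep the notation of Lemma 2 and put $w=\rho^k-\rho^{k-1}$. The third component of $w$ is $h$, so $|h|\le|\rho^k|+|\rho^{k-1}|$. The first assertions follow from $d=\rho^k+\lambda K^*h$ and the bounds on $G$.

Next, $\rho^k=Gd-\theta K^*h$. Therefore

$$\begin{aligned}R_k-R_{k-1}&=2\langle G^{-1}\rho^k,w\rangle-\langle G^{-1}w,w\rangle\\&=2\langle d,w\rangle-2\theta\langle G^{-1}K^*h,w\rangle-\langle G^{-1}w,w\rangle.\end{aligned}$$

Since $L$ is skew, $2\langle d,w\rangle$ equals the right-hand side of (10).

Write $w=w'+(0,0,h)$. The subspace $X\times Y\times\{0\}$ contains $w'$ and $K^*h$. It is invariant under $G$, and $G$ is the identity on its orthogonal complement. The two remaining terms thus add up to

$$-2\theta\langle G^{-1}K^*h,w'\rangle-\langle G^{-1}w',w'\rangle-|h|^2\le\theta^2\langle G^{-1}K^*h,K^*h\rangle-|h|^2\le\Big(\frac{\theta^2\kappa}{1-\alpha\beta\kappa}-1\Big)|h|^2.$$

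This is nonpositive by (6). ■

The next proposition makes no existence assumption and allows $(\nu^k)$ to be unbounded.

**Proposition 9.** *If $\delta_k\to0$ and $(\xi^k)$ is bounded, then $\mathbf Z\neq\emptyset$ and assertions (i)–(iii) of Theorem 7 hold.*

**Proof.** *Step 1: feasibility.* By (1), the sequences $d^k,\tilde\xi^k,a^k,g^k$ are bounded. Taking $y\in\mathcal C$ in (2) gives $\langle\tilde\nu^k,P(y^k)\rangle\le B$. By Lemma 3, $\limsup_kp(y^k)\le B/t$ for every $t>0$.

Hence $P(y^k)\to0$, and all weak cluster points of the bounded sequence $(y^k)$ lie in $\mathcal C$. Consequently

$$\limsup_k\,\langle g,y^k-y\rangle\le0\qquad\text{whenever }g\in N_{\mathcal C}(y).\tag{11}$$

Together with (4), this gives

$$\liminf_k\,\langle d^k-v,\tilde\xi^k-\xi\rangle\ge0\qquad\text{whenever }v\in T\xi.\tag{12}$$

*Step 2: existence.* Let $\bar\xi^n=\sum_{k=1}^n\lambda_k\tilde\xi^k\big/\sum_{k=1}^n\lambda_k$, and let $v\in T\xi$. By (7), the sums $\sum_{k=1}^n\lambda_k\langle d^k,\tilde\xi^k-\xi\rangle$ are bounded above. Averaging (12) then yields $\limsup_n\langle v,\bar\xi^n-\xi\rangle\le0$. By maximality, any weak cluster point of $(\bar\xi^n)$ belongs to $\mathbf Z$. Fix $\xi^*\in\mathbf Z$.

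*Step 3: the residual vanishes.* By (5) and boundedness,

$$\liminf_k\,\langle a^k-a^{k-1},x^k-x^{k-1}\rangle\ge0.$$

Using (2) at the indices $k$ and $k-1$, we obtain

$$\langle g^k-g^{k-1},y^k-y^{k-1}\rangle\ge\langle\tilde\nu^k-\tilde\nu^{k-1},P(y^k)-P(y^{k-1})\rangle-\delta_k-\delta_{k-1}.$$

Only the increments of the penalty parameters appear in the inner product on the right, and

$$\tilde\nu^k-\tilde\nu^{k-1}=(\lambda_k+\lambda_{k-1})P(y^{k-1})-\lambda_{k-1}P(y^{k-2})\to0.$$

Thus (10) gives $\limsup_k(R_k-R_{k-1})\le0$. We also apply (7) and (12) with $(\xi,v)=(\xi^*,0)$. Altogether, there is a nonnegative sequence $\omega_k\to0$ such that

$$R_k\le R_{k-1}+\omega_k,\qquad E_k(\xi^*)-E_{k-1}(\xi^*)+c|d^k|^2\le\omega_k.$$

Fix $N\ge1$. For $n>N$ put $\Omega_n=\sum_{k=n-N+1}^n\omega_k$, so that $\Omega_n\to0$. Since $R_k\le B|d^k|^2$ and $E_n(\xi^*)\ge0$,

$$NR_n\le\sum_{k=n-N+1}^nR_k+N\Omega_n\le\frac Bc\big(E_{n-N}(\xi^*)+\Omega_n\big)+N\Omega_n.$$

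Hence $\limsup_nR_n\le B\sup_kE_k(\xi^*)/(cN)$, with $B$ independent of $N$. Letting $N\to\infty$ gives $R_n\to0$. By Lemma 8, $d^n\to0$.

*Step 4: conclusion.* We now know that $d^k$ and $\tilde\xi^k-\xi^k$ tend to $0$ in norm. Assertion (ii) follows from (12) and the maximality of $T$.

In (i), only the growth of $\nu^k$ remains to be proved. Apply (4) and (11) at $\xi^*$, with $v=0$ and $g=\mu^*$. This gives $\langle\tilde\nu^k,P(y^k)\rangle\to0$. Therefore

$$0\le|\nu^k|^2-|\nu^{k-1}|^2\le2\beta\langle\tilde\nu^k,P(y^k)\rangle+\beta^2|P(y^k)|^2\to0,$$

and $|\nu^k|^2=o(k)$.

For (iii), let $a^*=-A^*\mu^*\in\mathcal Mx^*$. Relations (2), (3) and (11) give $\limsup_k\langle a^k-a^*,x^k-x^*\rangle\le0$. By (5), the same holds with $(\hat x^k,\hat a^k)$ in place of $(x^k,a^k)$. Strong monotonicity forces $\hat x^k\to x^*$, and hence $x^k\to x^*$. ■

**Proof of Theorem 7.** By Proposition 9, we only need to prove that $(\xi^k)$ is bounded. Consider the steps at which the energy increases:

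$$\mathcal I=\{k\ge1:E_k(0)>E_{k-1}(0)\}.$$

Each $E_n(0)$ is at most $E_k(0)$ for some $k\in\mathcal I\cup\{0\}$, so it suffices to bound $\xi^k$ on $\mathcal I$.

Put $c'=c/(4\beta)$. For $k\in\mathcal I$, inequality (7) gives $\langle d^k,\tilde\xi^k\rangle\le-2c'|d^k|^2$. In particular $2c'|d^k|\le|\tilde\xi^k|$. By (1), it is therefore enough to bound $\tilde\xi^k$ on $\mathcal I$. Young's inequality also gives

$$\langle d^k,\tilde\xi^k-\xi\rangle+c'|d^k|^2\le\frac{|\xi|^2}{4c'}\qquad(k\in\mathcal I,\ \xi\in\mathcal H).\tag{13}$$

Combining this with (4), we find that for every $v=L\xi+(a,g,0)\in T\xi$,

$$\sup_{k\in\mathcal I}\Big\{\langle v,\tilde\xi^k\rangle-\langle g,y^k\rangle+\langle\tilde\nu^k,P(y^k)\rangle\Big\}<\infty.\tag{14}$$

*Case (H1).* Suppose that $\tau_k=|\tilde\xi^k|\to\infty$ along a subsequence of $\mathcal I$. Passing to a further subsequence, $\tilde\xi^k/\tau_k$ tends to a unit vector $\zeta=(\zeta_x,\zeta_y,\zeta_\mu)$. The limits below are taken along this subsequence.

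One instance of (14) gives $\langle\tilde\nu^k,P(y^k)\rangle\le B\tau_k$. Lemma 3, with $t$ arbitrarily large, then shows that $p(y^k)/\tau_k\to0$. For $y\in\mathcal C$, convexity yields

$$p(y+\zeta_y)=\lim_k p\big((1-\tau_k^{-1})y+\tau_k^{-1}y^k\big)\le\lim_k\frac{p(y^k)}{\tau_k}=0.$$

So $y+\zeta_y\in\mathcal C$, and $\langle g,\zeta_y\rangle\le0$ for all $g\in N_{\mathcal C}(y)$. Dividing the expression in (14) by $\tau_k$, we get $\langle v,\zeta\rangle\le0$ for every $v$ in the range of $T$.

Take $\xi^*\in\mathbf Z$ and $s\ge0$. Then $\langle v,\xi-\xi^*-s\zeta\rangle\ge0$ whenever $v\in T\xi$. By maximality, $\xi^*+s\zeta\in\mathbf Z$. This contradicts the boundedness of $\mathbf Z$.

*Case (H2).* Let $y\in\mathcal C$ and $a\in\mathcal Mx$. Use (14) with $\xi=(x,y,0)$ and $g=0$, so that $v=(a,0,y-Ax)$. We obtain

$$\sup_{k\in\mathcal I}\Big\langle y-Ax,\frac{\tilde\mu^k}{1+|x^k|}\Big\rangle<\infty.$$

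By (Q), the same is true with any vector of $Y$ in place of $y-Ax$. The uniform boundedness principle and (1) give

$$|\tilde\mu^k|\le B(1+|x^k|),\qquad|a^k|+|y^k|\le B(1+|x^k|+|d^k|)\qquad(k\in\mathcal I).\tag{15}$$

Let $\xi_0=(x_0,Ax_0,0)$, and note that $L\xi_0=0$. Apply (3) at $\xi_0$ with $a=0$ and $g=0$. With (2), Lemma 3 and (13), this yields

$$\langle a^k,x^k-x_0\rangle+t\,p(y^k)+c'|d^k|^2\le B\qquad(k\in\mathcal I).$$

Now write (9) for $(\hat x^k,\hat a^k,y^k)$. By (5),

$$\langle\hat a^k,\hat x^k-x_0\rangle\le\langle a^k,x^k-x_0\rangle+\sqrt{\varepsilon_k}\,\big(|a^k|+|x^k-x_0|\big)+\varepsilon_k,$$

and $|A\hat x^k-y^k|\le|d^k|+\|A\|\sqrt{\varepsilon_k}$. Taking (15) into account, we arrive at

$$\sigma|x^k|+c'|d^k|^2\le B\big(1+|d^k|+\sqrt{\varepsilon_k}\,|x^k|\big)\qquad(k\in\mathcal I).$$

Since $\varepsilon_k\to0$, both $x^k$ and $d^k$ are bounded on $\mathcal I$. By (15), so is $\tilde\xi^k$. ■

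We also obtain a converse to Theorem 1.

**Corollary 10.** *Assume $(\Lambda)$ and $(\varepsilon_k)\in\ell^1$. For any sequence satisfying $(\mathbf{A1})$–$(\mathbf{A3})$, the following are equivalent:*

(a) $\mathbf S_{\mathcal M}\ne\emptyset$;

(b) *$(\xi^k,\nu^k)$ converges weakly;*

(c) *$(\xi^k,\nu^k)$ is bounded.*

*If they hold and $\mathcal M$ is strongly monotone, then $x^k$ converges in norm.*

**Proof.** Theorem 1 gives (a)⇒(b), and (b)⇒(c) is clear. Under (c), the sequence $(\tilde\nu^k)$ is bounded, so $\delta_k\to0$. Proposition 9 then gives $d^k\to0$ and the last assertion, and Lemma 4 gives (a). ■

## 4. Two limiting examples

In this section $\varepsilon_k=0$ and $M=1$.

**Solvability does not imply boundedness.** Let $X=\mathbf R^2$, $Y=\mathbf R$, $A(u,v)=v$ and $P(y)=y^2/2$. Let $\mathcal M=\partial f$, where

$$f(u,v)=\frac{v^2}{2u}-v\quad\text{if }u\ge1,\qquad f(u,v)=+\infty\quad\text{otherwise}.$$

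Condition (Q) holds, and $S=[1,\infty)\times\{0\}$. We claim that $u^k\to\infty$ for any constant step $\lambda$ and any starting point with $u^0>1$.

By $(\mathbf{A2})$, the sequence $(u^k)$ is nondecreasing, so the constraint $u\geq1$ is never active. Thus

$$u^k-u^{k-1}=\frac\lambda2\Big(\frac{v^k}{u^k}\Big)^2,\qquad\tilde\mu^k-1=\frac{v^{k-1}-v^k}\lambda-\frac{v^k}{u^k}.$$

Suppose that $(u^k)$ is bounded. Then $(v^k)\in\ell^2$, and hence $(\tilde\mu^k-1)\in\ell^2$. With $r^k=v^k-y^k$ we have

$$r^k=\frac12r^{k-1}+\frac{\tilde\mu^{k+1}-\tilde\mu^k}{2\lambda}.$$

So $(r^k)\in\ell^2$ and $(y^k)\in\ell^2$, and therefore $(\tilde\nu^k)$ is bounded. Passing to the limit in $(y^{k-1}-y^k)/\lambda+\tilde\mu^k=\tilde\nu^ky^k$ gives $1=0$. This proves the claim.

**Under (H1), the primal sequence need not converge.** This can happen with an affine operator, a polyhedral set and a Lipschitz penalty of class $C^1$. Let $X=\mathbf R^3$, $Y=\mathbf R^2$ and $\mathcal C=(-\infty,0]^2$. For $x=(v_1,v_2,u)$ put

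$$Ax=(v_1,v_2),\qquad\mathcal Mx=(u-1,\,-u-1,\,v_2-v_1).$$

The linear part of $\mathcal M$ is skew. The set $\mathbf Z$ consists of the points with $x=(0,0,u)$, $y=0$, $\mu=(1-u,1+u)$ and $|u|\le1$. So (H1) holds.

Define $P(y)=\int_0^{y_1}\phi_1+\int_0^{y_2}\phi_2$. Here $\phi_1=\phi_2=0$ on $(-\infty,0]$, $\phi_1=\phi_2=e^{-2}$ on $[1/e,\infty)$, and

$$\phi_1(s)=s^2,\qquad\phi_2(s)=s^{\,2+\frac12\sin\log\log(1/s)}\qquad(0<s\le1/e).$$

Both functions are continuous and nondecreasing. For $\phi_2$, this is because $\tau\mapsto\tau(2+\frac12\sin\log\tau)$ is increasing. Hence $P$ is convex, Lipschitz and $C^1$, with zero set $\mathcal C$. Evaluating where the sine equals $\pm1$, we see that

$$\limsup_{s\downarrow0}\frac{\phi_j(s)}{\phi_i(2s)}=\infty\qquad\text{for }(i,j)=(1,2)\text{ and }(i,j)=(2,1).\tag{16}$$

We claim that $(x^k)$ has no limit, for any starting point and any steps satisfying $(\Lambda)$.

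Suppose that it has one. A point of $\mathbf Z$ is determined by its component $x$, so Theorem 7 shows that $\xi^k$ converges to some $(x,0,\mu)\in\mathbf Z$. By $(\mathbf{A2})$,

$$g^k=\tilde\nu^k\big(\phi_1(y_1^k),\phi_2(y_2^k)\big)\to\mu\ne0.$$

Therefore $\nu^k\to\infty$, while $\nu^k-\nu^{k-1}\to0$ and $\tilde\nu^k-\nu^k\to0$. Moreover, $\lambda_k(y_1^k-y_2^k)$ is the $k$-th increment of $u^k-\mu_1^k+\mu_2^k$. Hence the series $\sum_k\lambda_k(y_1^k-y_2^k)$ converges.

Label the indices so that $\mu_i\ge1\ge\mu_j$. By (16), there are arbitrarily small $s>0$ with $\phi_j(s)\ge16\phi_i(2s)$. For such $s$ let

$$N=\frac1{8\phi_i(2s)},\qquad J=\{k:2N\le\nu^k\le3N\}.$$

The set $J$ is an interval of integers that moves to infinity as $s\to0$. For small $s$ and $k\in J$ we have $N\le\tilde\nu^k\le4N$, $g_i^k>1/2$ and $g_j^k<2$. Thus $\phi_i(y_i^k)>\phi_i(2s)$ and $\phi_j(y_j^k)<\phi_j(s)$, which gives $y_i^k>2s$ and $y_j^k<s$.

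It follows that $y_i^k-y_j^k\ge y_i^k/2\ge P(y^k)/4$ on $J$. Therefore

$$\sum_{k\in J}\lambda_k(y_i^k-y_j^k)\ge\frac14\sum_{k\in J}(\nu^k-\nu^{k-1})\ge\frac{N-1}4.$$

Since $N\to\infty$ as $s\to0$, this contradicts the convergence of the series.

Neither example shows that (Q) is needed in (H2), and we leave that question open.

## 5. Domain decomposition for a nonsymmetric equation

Let $\Omega_1,\Omega_2$ be disjoint bounded Lipschitz domains with a common interface $\Gamma$. Let $h$ be square integrable, and let $b$ be a vector field with $\|b\|_\infty<2$. On $X=H^1(\Omega_1)\times H^1(\Omega_2)$ define $Au=u_1|_\Gamma-u_2|_\Gamma$ and

$$\langle\mathcal Mu,\varphi\rangle=\sum_{i=1}^2\int_{\Omega_i}\Big(\nabla u_i\cdot\nabla\varphi_i+(b\cdot\nabla u_i+u_i-h)\varphi_i\Big).$$

This operator is continuous and strongly monotone, with modulus $1-\|b\|_\infty/2$. We seek $u$ with $Au\ge0$ such that $\langle\mathcal Mu,\varphi-u\rangle\ge0$ whenever $A\varphi\ge0$.

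Take $\mathcal C=\{y\in Y:y\ge0\}$ and $P(y)=\|y_-\|_{L^2(\Gamma)}$, where $y_-$ is the negative part of $y$. The first inclusion in $(\mathbf{A2})$ splits into one linear problem on each subdomain. There are two natural choices of $Y$, and in both we assume $(\Lambda)$.

**The space $Y=L^2(\Gamma)$.** Here $P=d(\cdot,\mathcal C)$. If the solution has a multiplier $\mu^*\in L^2(\Gamma)$, then $\nu^*=|\mu^*|$ provides a point of $\mathbf S_{\mathcal M}$. For summable errors, Theorem 1 and Corollary 10 give convergence to the solution in the norm of $X$. This case is outside the scope of [13], because $Y$ is infinite-dimensional and $\mathcal M$ need not be a subdifferential.

**The trace space.** Let $Y=A(X)$, with the Hilbert norm $|y|=\min\{|u|:Au=y\}$. This space embeds continuously in $L^2(\Gamma)$, so $P$ is still convex and continuous. Since $A$ is onto and $\mathcal M$ is everywhere defined and strongly monotone, (H2) holds. If $\delta_k\to0$, Theorem 7 gives convergence to the solution in the norm of $X$, with no assumption on multipliers. In exchange, $A^*$ and the step in $y$ must be computed in the trace norm.

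## References

[1] R. Andrews, J. Carpentier, A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, preprint, 2025.

[2] H. Attouch, A. Cabot, M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, arXiv:1601.00767.

[3] H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.* **21** (2011), 149–173.

[4] S. Banert, R. I. Boţ, Backward penalty schemes for monotone inclusion problems, arXiv:1407.0258.

[5] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] S. Becker, The Chen-Teboulle algorithm is the proximal point algorithm, arXiv:1908.03633.

[7] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* **29** (1978), 329–345.

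[8] L. M. Briceño-Arias, P. L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.* **21** (2011), 1230–1250.

[9] R. S. Burachik, A. N. Iusem, J. G. Melo, A primal dual modified subgradient algorithm with sharp Lagrangian, *J. Global Optim.* **46** (2010), 347–361.

[10] R. S. Burachik, B. F. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Anal.* **7** (1999), 117–132.

[11] Y. Cai, A. Oikonomou, W. Zheng, Finite-time last-iterate convergence for learning in multi-player games, *Adv. Neural Inf. Process. Syst.* **35** (2022).

[12] G. Chen, M. Teboulle, A proximal-based decomposition method for convex minimization problems, *Math. Program.* **64** (1994), 81–101.

[13] P. Frankel, J. Peypouquet, Lagrangian-penalization algorithm for constrained optimization and variational inequalities, *Set-Valued Var. Anal.* **20** (2012), 169–185.

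[14] B. He, F. Ma, X. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, *IMA J. Numer. Anal.* **40** (2020), 1188–1216.

[15] X. Lu, C. Su, Z. Tan, Essential multiplier methods for degenerate convex constraint representations, arXiv:2612.42148.

[16] F. Ma, A revisit of Chen-Teboulle's proximal-based decomposition method, arXiv:2006.11255.

[17] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[18] S. Qu, J. Peypouquet, M. Staudigl, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495.

[19] R. Shefi, M. Teboulle, Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization, *SIAM J. Optim.* **24** (2014), 269–297.
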